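# Branch and Promote: Sampled Maxima Learn Realizable Policies from Covering Resets in Deterministic Environments with Few Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce **Branch-and-Promote**, a method that branches rollouts at a reset state, keeps the best sampled continuations, and increases the weight of the policies that produce them. We analyze it for a finite policy class $\Pi$ in deterministic environments with exactly observed rewards and arbitrarily many states. Suppose that a deterministic policy in $\Pi$ is covered by the reset distribution with ratio $C$, and that its trajectory is among the $M$ best of each task. The method then matches its expected return to within $\epsilon$ using $O\big((|\mathcal A|C+1/\epsilon)\,CM\epsilon^{-2}\log|\Pi|\big)$ rollouts, where $\mathcal A$ is the action set. It needs no value function class, no expert, no closure of $\Pi$ under policy improvement, and no coverage of other policies. In particular, when optimal trajectories are unique, realizability and coverage of the optimal policy suffice for polynomial sample complexity. A version for stochastic policies competes with any covered policy in $\Pi$ that reweights a base model monotonically in the return, such as best-of-$N$ for exponentially large $N$, provided that its per-step likelihood ratios are bounded. We also prove two lower bounds under realizability. With one rollout per reset, $2^{\Omega(H)}$ rollouts are needed at horizon $H$, even when $M=1$. With unrestricted branching, $\Omega(M)$ rollouts are needed.

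## 1 Introduction

Post-training methods for language model (LM) agents often sample several continuations from one intermediate state. The resulting tree can be summarized by averaging its returns, as in Tree-GRPO (Ji et al., 2026), or by taking their maximum, as in RegPO (Anonymous, 2026). The maximum is attractive because one successful continuation can justify an action whose average outcome is still poor. On its Hard-Safe tree, the RegPO analysis shows that feedback based on optimal action values reduces learning time from exponential to polynomial.

That analysis leaves open the cost of obtaining the feedback. Its policies are tabular, and its optimal advantages are exact or are assumed to satisfy an inequality throughout training. Its bound for the sampled maximum scales with the inverse probability of a near-optimal continuation, which can be exponentially small. This raises a basic question: *can sampled maxima train a general policy class with polynomially many rollouts in total, assuming only that the class contains a good policy?*

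Some help with exploration is necessary, since one rewarded sequence among $2^H$ cannot be found quickly. The standard form of help is a *reset distribution* that covers the states of a good policy (Kakade & Langford, 2002), such as a curriculum of shorter tasks. Classical guarantees with resets also require the class to be closed under policy improvement (Bagnell et al., 2003). If one assumes only *realizability*, meaning that the class contains an optimal policy, then errors at later steps corrupt the feedback at earlier steps. Li (2026) shows that the cost is then superpolynomial, even under much stronger coverage. Krishnamurthy et al. (2025) obtain a polynomial bound by adding branching, but only for Block MDPs with few latent states and with resets that cover every transition.

In this paper, we answer the question for deterministic environments, the setting in which RegPO analyzes its sampled maximum. The deciding quantity is the *rank* of the comparator, its position among the trajectories of a task ordered by return. **Branch-and-Promote** competes with every covered policy of rank at most $M$, at a cost linear in $M$ (Theorem 1). To our knowledge, this is the first polynomial guarantee for general state spaces and policy classes under policy realizability and single-policy coverage, with determinism and few ties replacing closure. We also give an oracle-efficient version (Theorem 2) and a version for stochastic policies (Theorem 3).

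We then show what the method depends on. Without branching at reset states, every learner needs exponentially many rollouts, even at rank one. With branching, the linear dependence on $M$ is optimal up to logarithmic factors (Theorem 4). On a variant of the first instance, resets give the advantage estimates of GRPO and Tree-GRPO an expected update of exactly zero (Proposition 2). Section C reviews related work, and Sections D and E contain the proofs.

## 2 Preliminaries

**Problem setup.** The states form countable layers $\mathcal S_0,\dots,\mathcal S_{H-1}$, and the action set $\mathcal A$ is finite and ordered. Action $a$ at $s\in\mathcal S_t$ gives a deterministic reward and a deterministic next state $f(s,a)\in\mathcal S_{t+1}\cup\{\bot\}$. The state $\bot$ is terminal and is reached within $H$ steps. A *task* is an initial state $s_0\sim d_0$ in $\mathcal S_0$.

A *continuation* from $s$ is an action sequence $u$ leading from $s$ to $\bot$. Its total reward is $R(s,u)$, and $R(s_0,u)\in[0,1]$ for tasks. For an LM agent, a state is an environment snapshot together with the current prompt, so different interaction prefixes can lead to the same state.

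A policy $\pi$ maps states to distributions over actions. It may use only part of the state, such as the prompt. Write $\pi(u\mid s)$ for the probability of continuation $u$, $J(\pi)$ for the expected return, and $d^\pi(s)$ for the probability of visiting $s$ from $d_0$. For deterministic $\pi$, let $u^\pi(s)$ be its continuation from $s$. The learner is given a finite class $\Pi$ with $|\Pi|\ge2$.

**Rollouts and resets.** The learner can sample from $d_0$ and from a reset distribution $\mu$ on $\bigcup_t\mathcal S_t$. A *rollout* starts at a fresh draw from either distribution, or at a previously visited state, and reveals the states and rewards along one continuation. This is the hybrid reset model of Krishnamurthy et al. (2025). The learned policy is deployed without resets or search.

We say that $\mu$ *covers* $\pi$ with ratio $C$ if $d^\pi\le C\mu$. If per-layer distributions cover $\pi$ with ratio $C_0$, their average covers it with ratio $C_0H$. Nothing is assumed about the remaining mass of $\mu$, whose rewards may contradict those of the target tasks.

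**Mixtures of policies.** For a distribution $w$ on $\Pi$, define
$$q_w(u\mid s):=\sum_{\pi\in\Pi}w(\pi)\,\pi(u\mid s).$$
This is the law of drawing a policy at $s$ and following it to the end. After a rollout has revealed the states along $u$, all the probabilities $\pi(u\mid s)$ can be computed without further interaction. Throughout, $\epsilon\in(0,1)$, $C\ge1$, and $M$ is a positive integer.

## 3 Policy Learning from Sampled Maxima

### 3.1 From Sampled Maxima to Policy Updates

In this subsection, every policy in $\Pi$ is deterministic.

**Definition 1 (Rank).** *Order the continuations from a state by decreasing return, breaking ties lexicographically. The rank of $\pi$ at $s$ is the position of $u^\pi(s)$ in this order. Let $\eta(\pi)$ be the probability over $s_0\sim d_0$ that $\pi$ has rank above $M$ at $s_0$, or visits a state with $d^\pi(s)>C\mu(s)$.*

**Training.** Set $K=\lceil12CM/\epsilon\rceil$ and $n=\lceil8C\epsilon^{-1}\log_2|\Pi|\rceil$. Start from uniform weights $w_1$, and write $q_k:=q_{w_k}$. Round $k=1,\dots,n$ has three steps.

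1. *Branch.* Draw $s\sim\mu$. For each action $a$, take $a$ and sample $K$ independent continuations from $q_k(\cdot\mid f(s,a))$.
2. *Keep the best.* Let $S$ contain the first $M$ distinct sampled continuations from $s$ in the order of Definition 1, or all of them if there are fewer.
3. *Promote.* Set $g_k(\pi):=\mathbf 1\{u^\pi(s)\in S,\ q_k(u^\pi(s)\mid s)<1/K\}$ and update
$$w_{k+1}(\pi)\propto w_k(\pi)\,2^{g_k(\pi)}.\tag{1}$$

For $M=1$, the kept continuation attains the sampled maximum, so each of its actions has zero estimated regret in the sense of RegPO.

**Selection.** Draw $n'=\lceil16K\epsilon^{-2}\ln|\Pi|\rceil$ independent triples $(k,s_0,u)$, with $k$ uniform on $\{1,\dots,n\}$, $s_0\sim d_0$, and $u\sim q_k(\cdot\mid s_0)$. Return a policy $\widehat\pi\in\Pi$ that maximizes the average of
$$Y(\pi):=R(s_0,u)\min\Big\{\frac{\pi(u\mid s_0)}{q_k(u\mid s_0)},\,K\Big\}.\tag{2}$$

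**Theorem 1.** *In every deterministic environment, for every reset distribution and every finite class of deterministic policies, Branch-and-Promote uses*
$$O\Big(\big(|\mathcal A|C+\epsilon^{-1}\big)\,\frac{CM\log|\Pi|}{\epsilon^2}\Big)$$
*rollouts and satisfies*
$$\mathbb E\,J(\widehat\pi)\ \ge\ \max_{\pi\in\Pi}\{J(\pi)-\eta(\pi)\}-\epsilon.\tag{3}$$

The comparator need not be optimal, and the horizon enters the bound only through $C$. The realizable case follows directly.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\pi^\star\in\Pi$ is optimal on every task and that $d^{\pi^\star}\le C\mu$. Then $\mathbb EJ(\widehat\pi)\ge J(\pi^\star)-\epsilon$ if either of the following holds.*

*(a) Every task has at most $M$ optimal trajectories.*

*(b) Along its trajectories, $\pi^\star$ takes the first optimal action in the order of $\mathcal A$. In this case $M=1$ suffices.*

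Part (b) applies to the greedy policies of a finite class that contains $Q^\star$, or the optimal advantage $Q^\star-V^\star$, or just the map from states to their sets of zero-regret actions.

**Why errors do not compound.** Follow a comparator trajectory backward from its end. If the mixture is unlikely to reproduce the whole trajectory, there is a state from which it is unlikely to reproduce the remainder, although it is likely to do so one step later. Branching at that state finds the comparator's continuation. At most $M-1$ continuations precede it, *whatever the mixture does elsewhere*, so it is kept and the comparator's weight doubles.

Misleading reset states also cause promotions. However, each round promotes total weight at most $M/K$, so these promotions dilute the comparator only slowly. Training therefore never has to decide which reset states are misleading. That decision is left to the selection stage, which uses only target tasks.

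**Interpretation in the Hard-Safe tree.** Consider a distribution of Hard-Safe trees with $h$ Hard steps. Let the correct actions depend on the task, and let a mistake remain hidden until the episode ends. Suppose that $\Pi$ contains the optimal policy, and that the state after $j$ correct Hard steps is distributed like the start of a Hard sequence of length $h-j$. Take $\mu$ to be the uniform mixture of the target tasks and these $h$ curricula. Then $M=1$ and $C=h+1$, so Theorem 1 gives a total rollout cost quadratic in $h$ for fixed $\epsilon$ and $\log|\Pi|$.

**Computation.** Equation (1) stores one weight per policy. It can be replaced by calls to a supervised learning oracle. Given observed continuations $(s_i,u_i)$ and weights $c_i\ge0$, an *agreement oracle* returns a maximizer of $\sum_ic_i\mathbf 1\{u^\pi(s_i)=u_i\}$ over $\Pi$.

**Theorem 2.** *In the setting of Theorem 1, guarantee (3) is also achieved by a polynomial-time algorithm that makes $O(CH^2M/\epsilon)$ calls to an agreement oracle and uses $O(|\mathcal A|C^3H^4M^2\epsilon^{-3}\log|\Pi|)$ rollouts.*

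### 3.2 Stochastic Policies and Reweighted Base Models

A task with many solutions gives most deterministic policies a large rank. A stochastic policy that spreads its probability over those solutions can still be learned. Let $\Pi$ now contain arbitrary policies. Fix a known base policy $\pi_0$ with $\pi_0(u\mid s)\ge e^{-\ell}$ for every continuation, and fix a positive integer $B$.

**Definition 2 (Weighted rank).** *Let $U(s,u):=\sum_{u':R(s,u')\ge R(s,u)}\pi_0(u'\mid s)$. The weighted rank of $\pi$ at $(s,u)$ is*
$$\operatorname{rk}_\pi(s,u):=\frac{\pi(u\mid s)}{\pi_0(u\mid s)}\,U(s,u).$$
*On a trajectory of $\pi$, let $u_t$ be the continuation from $s_t$. Let $\eta_0(\pi)$ be the probability that some step violates one of*
$$\operatorname{rk}_\pi(s_t,u_t)\le M,\qquad \pi(a_t\mid s_t)\le B\pi_0(a_t\mid s_t),\qquad d^\pi(s_t)\le C\mu(s_t).$$

When $\pi$ is deterministic and $\pi_0$ is uniform over continuations, the weighted rank counts the continuations that are at least as good as $u$. Unlike a likelihood ratio, it does not charge a policy for concentrating on rare trajectories of high return.

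Call $p$ a *monotone reweighting* if $p(u\mid s_0)=\pi_0(u\mid s_0)\,\psi(s_0,R(s_0,u))$ is a probability distribution for each task, with $\psi\ge0$ nondecreasing in the return. Examples are best-of-$N$ sampling for any $N$, exponential tilting at any temperature, and conditioning on maximal return.

**Proposition 1.** *Let $p$ be a monotone reweighting. If $\pi$ has trajectory law $p$, then its weighted rank is at most one at every step, almost surely. If instead $\pi(u_0\mid s_0)\le\kappa\,p(u_0\mid s_0)$ except with probability $\delta'$ under $\pi$, then for every $\delta>0$ its weighted rank is at most $\kappa/\delta$ at every step, except with probability $\delta'+\delta$.*

**Theorem 3.** *In every deterministic environment, for every reset distribution and every finite policy class, the weighted version of Branch-and-Promote in Section D.5 satisfies*
$$\mathbb E\,J(\widehat\pi)\ge\max_{\pi\in\Pi}\{J(\pi)-\eta_0(\pi)\}-\epsilon$$
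*and uses*
$$O\Big(\big(BC+\epsilon^{-1}\big)\,\frac{CM\log|\Pi|}{\epsilon^2}\,\Big(\ell+\log\frac{2BCM}{\epsilon}\Big)\Big)$$
*rollouts.*

Thus a realizable, covered best-of-$N$ policy with per-step ratio $B$ can be matched at a cost independent of $N$. The probability that the base model succeeds enters only logarithmically, through $\ell$. The algorithm does not need to know $N$ or $\psi$.

## 4 Lower Bounds

The following bounds hold even when the class contains a policy that is optimal at every reachable state. The learner may be randomized and may return any policy.

**Theorem 4.** *For every $m\ge5$, there are a class $\Pi$ of $2^m$ deterministic policies and two families of deterministic environments with two actions and horizon $H=2m$. In each environment, some $\pi^\star\in\Pi$ is optimal at every reachable state, $J(\pi^\star)=1$, and $d^{\pi^\star}\le H\mu$. Consider learners that use at most $2^m/16$ rollouts.*

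*(a) In the first family, every task has a unique optimal trajectory, and all its other trajectories have return zero. Suppose that the learner makes one rollout from each draw of $\mu$ and never returns to the states of that rollout. It may branch freely on draws of $d_0$. Then $\mathbb EJ(\widehat\pi)\le3/4$ in some environment of the family.*

*(b) In the second family, every task has exactly $M=2^m$ optimal trajectories. Every learner has $\mathbb EJ(\widehat\pi)\le3/4$ in some environment of the family.*

For constant $\epsilon$, Theorem 1 solves the first family with $O(H^3)$ rollouts. Branching therefore gives an exponential reduction in total rollouts. It solves the second family with $O(M\log^3M)$ rollouts, so its dependence on $M$ is optimal up to logarithmic factors.

**Branching with mean-based feedback.** Call an advantage estimate *odd* if replacing every return $R$ in a sampled tree by $1-R$ changes its sign. With undiscounted terminal rewards, the estimates of GRPO (Shao et al., 2024), GiGPO (Feng et al., 2025), and Tree-GRPO are odd, because they are sums of standardized returns. The sampled-maximum advantage is not odd.

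**Proposition 2.** *For every $m\ge5$, there is a family of horizon-$m$ environments that satisfies Corollary 1 with $M=1$, $C=2m$, and $\Pi$ the $2^m$ fixed binary action sequences, and that has the following property. Take a differentiable policy whose action probabilities depend only on the step. Sample a rollout tree of any size from a draw of $\mu$. Suppose that the branching rule and the loss weights depend only on steps and actions, and that the advantage estimate is an odd function of the returns that otherwise depends only on steps and actions. Then the expected policy-gradient update from this tree is zero.*

## References

Anonymous. RegPO: Leveraging regret-based feedback for agentic post-training with tree-structured sampling. Under review at ICLR 2027, 2026.

T. Anthony, Z. Tian, and D. Barber. Thinking fast and slow with deep learning and tree search. *NeurIPS*, 2017.

J. A. Bagnell, S. Kakade, J. Schneider, and A. Ng. Policy search by dynamic programming. *NeurIPS*, 2003.

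M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

F. Chen et al. The coverage principle: How pre-training enables post-training. arXiv preprint, 2025.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

L. Feng, Z. Xue, T. Liu, and B. An. Group-in-group policy optimization for LLM agent training. *NeurIPS*, 2025.

C. Florensa, D. Held, M. Wulfmeier, M. Zhang, and P. Abbeel. Reverse curriculum generation for reinforcement learning. *CoRL*, 2017.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

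E. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.

Y. Ji, Z. Ma, Y. Wang, G. Chen, X. Chu, and L. Wu. Tree search for LLM agent reinforcement learning. *ICLR*, 2026.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

N. Joshi et al. Learning to answer from correct demonstrations. arXiv preprint, 2025.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025. arXiv:2504.05405.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

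Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

Z. Mhammedi, A. Rakhlin, and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, and A. Krishnamurthy. Learning to reason with curriculum, I and II. arXiv:2603.18325 and arXiv:2606.27721, 2026.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

W. Sun, A. Venkatraman, G. Gordon, B. Boots, and J. A. Bagnell. Deeply AggreVaTeD: Differentiable imitation learning for sequential prediction. *ICML*, 2017.

Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

Z. Xi et al. Training large language models for reasoning through reverse curriculum reinforcement learning. arXiv:2402.05808, 2024.

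## A Limitations

The upper bounds need deterministic transitions and exactly observed rewards. Remark 1 shows that uniqueness of the optimal trajectory is not enough when rewards are random. Rank is measured against all action sequences for a fixed environment seed, so a policy that must spend steps gathering hidden information can have a large rank. The reset distribution is given to the learner.

The guarantees concern the algorithms of this paper and do not establish convergence of RegPO's clipped gradient update. Theorems 1 and 3 bound rollouts but not computation, and the oracle in Theorem 2 can be hard to implement. We do not claim optimal dependence on $C$ or $\epsilon$.

## B Conclusion

In deterministic environments with covering resets, sampled maxima suffice to learn any realizable policy of polynomial rank with polynomially many rollouts. Both branching and the restriction on rank are necessary in the worst case. It remains open whether gradient training of a single network can maintain the diversity that the mixture provides here.

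## C Extended Related Work

**Policy Learning with Resets.** The closest works are Krishnamurthy et al. (2025) and Li (2026). The former introduces hybrid resets and learns Block MDPs under pushforward concentrability, which requires the resets to cover every next-state distribution. The latter studies realizable classes with resets but no branching. For proper deterministic learners, it gives an $\exp(\Omega(H))$ lower bound under coverage of all policies and an $\exp(\Theta(\sqrt H))$ characterization under pushforward concentrability. Our lower bounds borrow two devices from these works: decoy states that cancel the signal at resets, and a second lock that restores realizability. We adapt them to deterministic dynamics, and Theorem 4(b) also permits branching. Without a reset distribution, the worst-case cost with a simulator is governed by the spanning capacity of $\Pi$, which can be exponential (Jia et al., 2023).

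**Value Functions and Experts.** Polynomial guarantees are known when values are representable, both with local resets (Mhammedi et al., 2024) and in deterministic systems (Wen & Van Roy, 2013; Ke et al., 2026; Mhammedi et al., 2026). These results need no reset distribution, whereas ours need no value class. Sun et al. (2017) assume access to an expert's action values.

**Curricula and Expert Iteration.** Alternating search with imitation is expert iteration (Anthony et al., 2017). Starting near the end of a task is the idea of reverse curricula (Florensa et al., 2017; Xi et al., 2024). Rajaraman et al. (2026) prove benefits of curricula over prompts and over the lengths of compositional tasks. Our algorithms combine expert iteration with resets, for arbitrary deterministic dynamics and with reset distributions that may be mostly misleading.

**Tools.** The potential argument for Equation (1) is that of multiplicative weights (Freund & Schapire, 1997). Doubling only sets of small weight goes back to Clarkson (1995) and Brönnimann & Goodrich (1995). Joshi et al. (2025) use multiplicative promotions to learn from demonstrations when several answers are correct. Keeping many hypotheses when most data may be adversarial is list-decodable learning (Balcan et al., 2008; Charikar et al., 2017). The quantity $e_k$ below is the coverage profile of Chen et al. (2025), and Equation (2) is truncated importance sampling (Ionides, 2008).

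## D Proofs of the Upper Bounds

Fix a comparator $\pi\in\Pi$. Say that $(s,u)$ is *reproduced in round $k$* if $\pi(u\mid s)\le Kq_k(u\mid s)$. The empty continuation at $\bot$ is always reproduced, since $K\ge1$. Define
$$e_k(\pi):=\mathbb P_{s_0\sim d_0,\ u\sim\pi(\cdot\mid s_0)}\big[(s_0,u)\text{ is not reproduced in round }k\big].$$

### D.1 Selecting One Policy

**Lemma 1.** *For any fixed $w_1,\dots,w_n$ and $K\ge1$, the selection stage satisfies*
$$\mathbb EJ(\widehat\pi)\ge J(\pi)-\frac1n\sum_ke_k(\pi)-\frac\epsilon2.$$

*Proof.* For every $\nu\in\Pi$, the mean of (2) is
$$y(\nu)=\frac1n\sum_k\mathbb E_{s_0}\sum_uR(s_0,u)\min\{\nu(u\mid s_0),Kq_k(u\mid s_0)\}.$$
Hence $y(\nu)\le J(\nu)\le1$ and $y(\pi)\ge J(\pi)-\frac1n\sum_ke_k(\pi)$. Also $0\le Y(\nu)\le K$, so $\mathbb EY(\nu)^2\le K$.

Put $\lambda=\epsilon/(4K)$. The inequality $e^x\le1+x+x^2$ on $[0,1]$ gives $\mathbb Ee^{\lambda(Y(\nu)-y(\nu))}\le e^{\lambda^2K}$. Let $\overline Y$ denote the sample average. By independence and Jensen's inequality,
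$$\mathbb E\max_{\nu\in\Pi}\{\overline Y(\nu)-y(\nu)\}\le\frac{\ln|\Pi|}{\lambda n'}+\lambda K\le\frac\epsilon2.$$
Therefore
$$\mathbb EJ(\widehat\pi)\ge\mathbb Ey(\widehat\pi)\ge\mathbb E\overline Y(\widehat\pi)-\frac\epsilon2\ge\mathbb E\overline Y(\pi)-\frac\epsilon2=y(\pi)-\frac\epsilon2.\qquad\square$$

### D.2 The Frontier Bound

In the setting of Theorem 1, call $(s,u)$ *admissible* if $u=u^\pi(s)$ and $\pi$ has rank at most $M$ at $s$, and put $\eta:=\eta(\pi)$. Rank does not increase along the trajectory of $\pi$. Indeed, if $u'$ precedes $u^\pi(s_{t+1})$ at $s_{t+1}$, then $a_tu'$ precedes $u^\pi(s_t)$ at $s_t$.

In the setting of Theorem 3, call $(s,u)$ with first action $a$ admissible if $\operatorname{rk}_\pi(s,u)\le M$ and $\pi(a\mid s)\le B\pi_0(a\mid s)$, and put $\eta:=\eta_0(\pi)$.

In both settings, outside an event of probability $\eta$, every step of a trajectory of $\pi$ is admissible and satisfies $d^\pi(s_t)\le C\mu(s_t)$.

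Define the *frontier* $\Phi_k(s)$ as the set of continuations $u=au'$ such that $(s,u)$ is admissible and not reproduced, while $(f(s,a),u')$ is reproduced.

**Lemma 2.** *Let the weights follow (1) from a uniform start, with gains in $[0,1]$. Suppose that, conditionally on the earlier rounds,*
$$\mathbb E\,g_k(\pi)\ge c\,\mathbb E_{s\sim\mu}\,\pi(\Phi_k(s)\mid s),\qquad\mathbb E\sum_{\nu\in\Pi}w_k(\nu)g_k(\nu)\le\beta,$$
*where $c>0$. Then*
$$\frac1n\sum_k\mathbb E\,e_k(\pi)\le\eta+\frac Cc\Big(\frac{\log_2|\Pi|}n+\frac\beta{\ln2}\Big).$$

*Proof.* Consider a trajectory of $\pi$ outside the exceptional event, and suppose that $(s_0,u_0)$ is not reproduced. Let $t$ be the last step at which $(s_t,u_t)$ is not reproduced. Then $u_t\in\Phi_k(s_t)$. Given $s_t=s$, the continuation has law $\pi(\cdot\mid s)$. A union bound over states gives
$$e_k(\pi)\le\eta+\sum_{s:\,d^\pi(s)\le C\mu(s)}d^\pi(s)\,\pi(\Phi_k(s)\mid s)\le\eta+C\,\mathbb E_{s\sim\mu}\,\pi(\Phi_k(s)\mid s).\tag{4}$$

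Since $2^x\le1+x$ on $[0,1]$, the normalizer in (1) is at most $\exp\big(\sum_\nu w_k(\nu)g_k(\nu)\big)$. Thus
$$1\ge w_{n+1}(\pi)\ge\frac{2^{\sum_kg_k(\pi)}}{|\Pi|}\exp\Big(-\sum_k\sum_\nu w_k(\nu)g_k(\nu)\Big).$$
Taking logarithms and expectations gives $\sum_k\mathbb Eg_k(\pi)\le\log_2|\Pi|+n\beta/\ln2$. Combining this with (4) and the first hypothesis proves the claim. $\square$

### D.3 Deterministic Policies

*Proof of Theorem 1.* Suppose that $u^\pi(s)=au'\in\Phi_k(s)$. Then $q_k(u'\mid f(s,a))\ge1/K$. The branching step therefore samples $au'$ with probability at least $1-(1-1/K)^K\ge1/2$. If it is sampled, it belongs to $S$, because at most $M-1$ continuations precede it. It is not reproduced, so $g_k(\pi)=1$. The first hypothesis of Lemma 2 thus holds with $c=1/2$.

The policies that follow $u$ from $s$ have total weight $q_k(u\mid s)$. Hence
$$\sum_\nu w_k(\nu)g_k(\nu)=\sum_{u\in S}q_k(u\mid s)\,\mathbf 1\{q_k(u\mid s)<1/K\}\le M/K.$$
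Lemma 2 and the choices of $n$ and $K$ give
$$\frac1n\sum_k\mathbb Ee_k(\pi)\le\eta(\pi)+\frac\epsilon4+\frac\epsilon{6\ln2}\le\eta(\pi)+\frac\epsilon2.$$
Applying Lemma 1 conditionally on the training stage proves (3). The number of rollouts is $|\mathcal A|Kn+n'$. $\square$

*Proof of Corollary 1.* In case (a), only optimal trajectories can precede that of $\pi^\star$, so its rank is at most $M$. In case (b), its trajectory is the lexicographically first optimal one, so its rank is one. In both cases $\eta(\pi^\star)=0$. $\square$

### D.4 An Oracle-Efficient Version

*Proof of Theorem 2.* Set $L=\lceil8CHM/\epsilon\rceil$ and $n_1=\lceil8CHL\epsilon^{-1}\ln|\Pi|\rceil$. We construct lists $\mathcal L_{H-1},\dots,\mathcal L_0$ of $L$ policies each, starting from an arbitrary list $\mathcal L_H$.

For $s\in\mathcal S_t$, consider all continuations that take one action and then follow a member of $\mathcal L_{t+1}$. Let $S_t(s)$ contain the first $M$ distinct ones, or all of them if there are fewer. Computing this set takes at most $|\mathcal A|L$ rollouts.

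Draw $x_1,\dots,x_{n_1}\sim\mu$. Form the pairs $(j,u)$ with $x_j\in\mathcal S_t$ and $u\in S_t(x_j)$. Repeat the following $L$ times: ask the oracle for a policy that follows the most remaining pairs, add it to $\mathcal L_t$, and delete those pairs. The numbers deleted are nonincreasing and sum to at most $n_1M$. At the end, every policy therefore follows at most $n_1M/L$ remaining pairs.

For a list $\mathcal L$, define
$$E_t(\mathcal L):=\{s\in\mathcal S_t:\ u^\pi(s)\in S_t(s),\ u^\pi(s)\ne u^\nu(s)\text{ for all }\nu\in\mathcal L\}.$$
We have shown that $E_t(\mathcal L_t)$ has empirical frequency at most $M/L$. Condition on $\mathcal L_{t+1}$. A fixed event of probability $p$ and empirical frequency $\widehat p$ satisfies
$$\mathbb Ee^{n_1(p/2-\widehat p)}=e^{n_1p/2}\big(1-p(1-e^{-1})\big)^{n_1}\le1.$$
Summing over the $|\Pi|^L$ possible lists and applying Jensen's inequality gives
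$$\mathbb E\,\mu(E_t(\mathcal L_t))\le\frac{2M}L+\frac{2L\ln|\Pi|}{n_1}\le\frac\epsilon{2CH}.$$

Now take a trajectory of $\pi$ outside the exceptional event, and suppose that no member of $\mathcal L_0$ follows it. Let $t$ be the last step at which no member of $\mathcal L_t$ follows $u^\pi(s_t)$. This continuation is one of the candidates that define $S_t(s_t)$, and its rank is at most $M$. Hence $s_t\in E_t(\mathcal L_t)$. As in (4), the probability that no member of $\mathcal L_0$ follows the trajectory of $\pi$ is at most $\eta(\pi)+C\sum_t\mu(E_t(\mathcal L_t))$. Its expectation is at most $\eta(\pi)+\epsilon/2$.

Apply Lemma 1 with $n=1$, $K=L$, and $w_1$ uniform over the entries of $\mathcal L_0$. This proves (3). Maximizing (2) takes one oracle call. In total there are $HL+1$ calls and at most $Hn_1|\mathcal A|L+n'$ rollouts. $\square$

### D.5 Stochastic Policies

**The weighted algorithm.** Set
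$$\alpha=\frac{192CM}\epsilon,\qquad K=\big\lceil2\alpha(1+\ell+\ln(2\alpha B))\big\rceil,\qquad n=\Big\lceil\frac{16C\log_2|\Pi|}\epsilon\Big\rceil,\qquad N=BK.$$
In round $k$, draw $s\sim\mu$. Then draw $N$ independent continuations $u^1,\dots,u^N$ from
$$b(au'):=\pi_0(a\mid s)\,q_k(u'\mid f(s,a)).$$
For each $i$ and each $\nu\in\Pi$, define
$$\omega_i:=\frac{\pi_0(u^i\mid s)}{b(u^i)},\qquad W_i:=\sum_{j\ne i}\omega_j\mathbf 1\{R(s,u^j)\ge R(s,u^i)\},\qquad X_i(\nu):=\frac{\nu(u^i\mid s)}{Nb(u^i)}.$$
Say that sample $i$ *supports* $\nu$ if
$$\text{(i) }\nu(u^i\mid s)>Kq_k(u^i\mid s),\qquad\text{(ii) }X_i(\nu)\le1,\qquad\text{(iii) }X_i(\nu)W_i\le4M\omega_i.$$
Condition (iii) is an empirical test of the weighted rank. Update by (1) with
$$g_k(\nu):=\min\Big\{1,\sum_{i\text{ supports }\nu}X_i(\nu)\Big\}.$$
The selection stage is unchanged.

*Proof of Theorem 3.* Condition on the earlier rounds and on $s$. We check the two hypotheses of Lemma 2.

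*Gain of the comparator.* Every $u=au'\in\Phi_k(s)$ satisfies
$$0<\pi(u\mid s)=\pi(a\mid s)\,\pi(u'\mid f(s,a))\le B\pi_0(a\mid s)\,Kq_k(u'\mid f(s,a))=Nb(u).$$
Thus (i) and (ii) hold for $\pi$ whenever $u^i\in\Phi_k(s)$. Put
$$\sigma:=\pi(\Phi_k(s)\mid s),\qquad Z:=\sum_iX_i(\pi)\mathbf 1\{u^i\in\Phi_k(s)\}.$$
The terms of $Z$ are independent and lie in $[0,1]$. Hence $\mathbb EZ=\sigma$ and $\mathbb EZ^2\le\sigma+\sigma^2\le2\sigma$.

Given $u^i\in\Phi_k(s)$, we have $\mathbb E[W_i\mid u^i]\le NU(s,u^i)$. Therefore
$$\mathbb E\big[X_i(\pi)W_i/\omega_i\mid u^i\big]\le\operatorname{rk}_\pi(s,u^i)\le M.$$
By Markov's inequality, (iii) holds with conditional probability at least $3/4$. Let $Z'\le Z$ be the sum of the terms of $Z$ for which (iii) holds, so that $\mathbb EZ'\ge3\sigma/4$. Since $\min\{1,x\}\ge x-x^2/4$,
$$\mathbb Eg_k(\pi)\ge\mathbb EZ'-\tfrac14\mathbb EZ^2\ge\sigma/4.$$
So we may take $c=1/4$.

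*Total promoted weight.* The mean of $\nu(u^i\mid s)$ under $\nu\sim w_k$ is $q_k(u^i\mid s)$. By Markov's inequality, the policies that satisfy (i) for sample $i$ have total weight at most $1/K$. If $i$ supports $\nu$, then (ii) and (iii) give
$$X_i(\nu)\le\min\Big\{1,\frac{4M\omega_i}{W_i}\Big\}\le\frac{8M\omega_i}{\omega_i+W_i},$$
where $\omega_i/0:=\infty$.

Relabel the samples in order of decreasing return, and put $\Sigma_i:=\omega_1+\dots+\omega_i$. Then $\omega_i+W_i\ge\Sigma_i$. Also $\omega_i/\Sigma_i\le\ln(\Sigma_i/\Sigma_{i-1})$ for $i\ge2$. Consequently,
$$\sum_\nu w_k(\nu)g_k(\nu)\le\frac{8M}K\sum_i\frac{\omega_i}{\Sigma_i}\le\frac{8M}K\Big(1+\ln\frac{\Sigma_N}{\omega_1}\Big).$$
We have $\omega_1\ge e^{-\ell}$ because $b\le1$, and $\mathbb E\Sigma_N\le N$. By Jensen's inequality, we may take $\beta=8M\Lambda/K$ with $\Lambda:=1+\ell+\ln(BK)$.

*Parameters.* The inequality $\ln K\le\ln(2\alpha)+K/(2\alpha)$ and the choice of $K$ imply $\alpha\Lambda\le K$. Since $8/\ln2<12$, Lemma 2 gives
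$$\frac1n\sum_k\mathbb Ee_k(\pi)\le\eta_0(\pi)+\frac{4C\log_2|\Pi|}n+\frac{48CM\Lambda}K\le\eta_0(\pi)+\frac\epsilon2.$$
Lemma 1 completes the proof. The number of rollouts is $nBK+n'$. $\square$

*Proof of Proposition 1.* Fix a task and omit it from the notation. Let $v$ be an action prefix with $p(v)>0$ that leads to $s$. Returns are additive, so $p(u\mid v)/\pi_0(u\mid s)$ is nondecreasing in $R(s,u)$. Summing over the continuations that are at least as good as $u$ gives
$$1\ge\frac{p(u\mid v)}{\pi_0(u\mid s)}\,U(s,u).$$
Whenever $\pi(vu)>0$ and $p(vu)>0$, it follows that
$$\operatorname{rk}_\pi(s,u)\le\frac{\pi(u\mid s)}{p(u\mid v)}=\frac{\pi(vu)}{p(vu)}\cdot\frac{p(v)}{\pi(v)}.$$
If $\pi=p$, both factors equal one. In general, the first factor is at most $\kappa$ except with probability $\delta'$. As the prefix grows under $\pi$, the second factor is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. $\square$

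## E Proofs of the Lower Bounds

### E.1 The Construction

There are $D=2^{2m}$ copies of a two-stage environment, with actions $\{0,1\}$. Independently and uniformly, draw a key $\theta\in\{0,1\}^m$, strings $v_1,\dots,v_D\in\{0,1\}^m$, and a set of exactly $D/2$ *real* copies. The other copies are *decoys*. Coordinates are numbered from $0$.

A first-stage state is $(t,i,z)$, with $0\le t<m$, copy index $i$, and $z\in\{0,1\}^m$. Action $a$ adds $a$ modulo two to coordinate $t$ of $z$ and advances $t$. After the last first-stage action, the environment evaluates a table $\phi_i$ at the resulting string $z$.

If $\phi_i(z)=1$, the episode ends with reward one. Otherwise, a second stage of $m$ steps begins. Its states record $i$, $z$, and the second-stage actions so far. It pays $\lambda_i$ if these actions spell $\theta$, and zero otherwise. The two families are as follows.

- **Family (a).** Real copies have $\phi_i(z)=\mathbf 1\{z=v_i\}$ and $\lambda_i=0$. Decoys have $\phi_i(z)=\mathbf 1\{z\ne v_i\}$ and $\lambda_i=1$.
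- **Family (b).** We set $\phi_i(v_i)=1$ in real copies and $\phi_i(v_i)=0$ in decoys. All other table entries are independent fair bits, and every $\lambda_i$ equals one.

Let $\theta^{\ge t}$ be $\theta$ with its first $t$ coordinates set to zero, and put $s_{t,i}:=(t,i,v_i\oplus\theta^{\ge t})$. The distribution $d_0$ is uniform over the states $s_{0,i}$ of real copies. The distribution $\mu$ is uniform over all the states $s_{t,i}$. The class $\Pi$ contains, for each $\vartheta\in\{0,1\}^m$, the policy $\pi^\vartheta$ that plays $\vartheta$ in each stage.

From $s_{0,i}$, the policy $\pi^\theta$ visits $s_{1,i},\dots,s_{m-1,i}$ and finishes the first stage at $v_i$. Therefore $J(\pi^\theta)=1$. On its visited states, $d^{\pi^\theta}/\mu=(2/D)(mD)=H$.

This policy is optimal at every second-stage state. If $\lambda_i=1$, it earns one from every first-stage state of copy $i$. In a real copy of family (a), a reachable first-stage state either equals some $s_{t,i}$ or differs from $v_i$ in a coordinate that can no longer change. In the first case $\pi^\theta$ earns one, and in the second case every policy earns zero. Hence $\pi^\theta$ is optimal at every reachable state.

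In family (a), each task has exactly one rewarded trajectory. In family (b), each of the $2^m$ first-stage action strings has exactly one optimal completion.

### E.2 Indistinguishability

*Proof of Theorem 4.* Let the learner use $T\le2^m/16$ rollouts. Treat one evaluation episode of its output, on a fresh task, as rollout $T+1$. We bound the expected return of this episode, averaged over the random construction.

*Fresh copies.* First compare with an experiment in which each draw uses a uniformly random unused copy index, with fresh values of $v_i$ and of the random table entries. The copy is real for a draw from $d_0$. Its type is a fair coin for a draw from $\mu$.

Condition on $k\le T$ earlier draws and their types. A draw from $d_0$ repeats a copy with probability at most $2k/D$, and otherwise has the stated law. A draw from $\mu$ repeats a copy with probability at most $k/D$. Otherwise, its probability of being real differs from $1/2$ by at most $k/(2(D-k))\le k/D$. The two experiments can thus be coupled to agree except with probability
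$$\sum_{k=0}^T\frac{2k}D\le\frac{(T+1)^2}D\le\frac1{64}.$$

*A null experiment.* In the fresh-copy experiment, the string $z$ displayed by a draw is uniform and independent of $\theta$ and of the type. Define a null experiment with the same displayed states, in which the second stage always pays zero and the tables behave as follows.

- In family (a), tables of draws from $d_0$ are identically zero. The single rollout from each draw of $\mu$ sees a fresh fair bit as its table value.
- In family (b), all table entries are independent fair bits.

Nothing in the null experiment depends on $\theta$.

Say that a rollout *hits* if its second-stage actions spell $\theta$, or if it lies in a copy drawn from $d_0$ and its first-stage actions spell $\theta$. For a rollout that resumes from a visited state, these strings include the actions that led to that state. We claim that the fresh-copy and null experiments can be coupled to agree until the first hit.

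Without a hit, the second stage pays zero and the entry $\phi_i(v_i)$ of a draw from $d_0$ is never read. The other entries of such a draw already have their null law. It remains to consider draws from $\mu$.

In family (b), the fair type makes $\phi_i(v_i)$ a fair bit, so the entire table has its null law independently of $\theta$. In family (a), the single rollout chooses its first-stage actions without information about the type. Its table value is $\mathbf 1\{z=v_i\}$, flipped if the copy is a decoy. This is a fair bit independent of $\theta$ and of everything observed earlier, and the copy is never used again. This proves the claim.

*Conclusion.* Each rollout specifies at most two candidate strings. In the null experiment these are independent of $\theta$, so a hit occurs with probability at most
$$2(T+1)2^{-m}\le\frac18+\frac1{16}.$$
The null evaluation episode has expected return zero in family (a) and $1/2$ in family (b). The true expected return is therefore at most
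$$\frac12+\frac3{16}+\frac1{64}=\frac{45}{64}<\frac34.$$
Some environment in the family attains at most this average. $\square$

**Remark 1 (Random rewards).** In family (b), pay each unit reward only with probability $1-2^{-2m}$, except for the reward at $v_i$ in a real copy. Then $\pi^\theta$ is still optimal at every reachable state, and its trajectory uniquely maximizes the expected return of each task. The experiment changes with probability at most $(T+1)2^{-2m}\le1/32$, so the bound $3/4$ still holds. Hence Corollary 1(a) does not extend to random rewards without a further condition such as a gap.

### E.3 Odd Advantage Estimates

*Proof of Proposition 2.* Take family (a) and delete the second stage, so that each episode ends with reward $\phi_i(z)$. Each task still has a unique optimal trajectory, which $\pi^\theta$ follows, and $d^{\pi^\theta}\le2m\mu$.

Condition on the layer of a draw from $\mu$ and on all actions in the sampled tree. This fixes the loss weights and the log-policy gradients. These choices do not depend on the copy, so the copy is real with conditional probability exactly $1/2$.

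In a real copy, a rollout earns one precisely when its actions equal the corresponding suffix of $\theta$. In a decoy, every return is one minus that value. An odd advantage estimate therefore takes opposite values in the two cases, and the conditional mean of the update is zero. $\square$
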